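# Failure of weak convergence of an inertial projection-type method for pseudomonotone problems without weak continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rehman, Kumam, Gibali and Kumam analysed a relaxed inertial subgradient extragradient method under a weak continuity condition, and observed that monotone operators do not need this condition. We show that pseudomonotone operators do. We construct one explicit Lipschitz pseudomonotone operator, with a unique solution, on which the method has no weak limit when started at rest from any other point. This holds for all of their parameters with relaxation at most one. We then describe all failures for Lipschitz operators that are pointwise positive multiples of continuous monotone ones. If a solution exists, the step size is below the reciprocal of the Lipschitz constant and the increments are square-summable, then the iterates converge weakly to a solution or are weakly asymptotic to a rigid rotation about one. Conversely, the weak limit set of every rotation with bounded generator occurs. Within this class, strict pseudomonotonicity can therefore replace the continuity condition.

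**Keywords:** Pseudomonotone operator; Equilibrium problem; Weak convergence; Counterexample; Contraction semigroup

## 1 Introduction

Throughout, $\mathbb H$ is a real Hilbert space and $C\subset\mathbb H$ is nonempty, closed and convex. Given $G:\mathbb H\to\mathbb H$, the equilibrium problem for $f(x,y)=\langle G(x),y-x\rangle$ is the variational inequality

$$\text{find }\xi\in C\text{ with }\langle G(\xi),y-\xi\rangle\ge0\quad\forall y\in C.\tag{VIP}$$

We write $\math{VI}(G,C)$ for its solution set. On $C$, the operator $G$ is called

1. *monotone* if $\langle G(x)-G(y),x-y\rangle\ge0$;
2. *rescaled monotone* if $G(x)=a(x)M(x)$, with $a:C\to(0,\infty)$ arbitrary and $M:C\to\mathbb H$ monotone and continuous;
3. *pseudomonotone* if $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge0$;
4. *strictly pseudomonotone* if, in addition, the last inequality is strict for $x\ne y$.

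For continuous operators, (1) ⟹ (2) ⟹ (3) and (4) ⟹ (3). The nonmonotone test problem in [15, Example 5.4] is rescaled monotone.

The extragradient method [12] and its half-space version [8] converge weakly for solvable monotone Lipschitz problems. Their pseudomonotone extensions in infinite dimension involve the weak topology in a further hypothesis. Vuong [19] assumes that $G$ is sequentially weakly continuous, as do Boţ, Sedlmayer and Vuong [4] for a relaxed inertial method. In [16] this is weakened to $\|G(p)\|\le\liminf\|G(x_n)\|$ whenever $x_n\rightharpoonup p$. Rehman et al. [15] require

$$\limsup_{n\to\infty}\langle G(x_n),y-x_n\rangle\le\langle G(p),y-p\rangle\quad\text{whenever }x_n,y\in C,\ x_n\rightharpoonup p.\tag{G3}$$

This is the operator form of their condition (A3), also known as Ky Fan hemicontinuity (see [18]). Their Remark 4.1 removes it for monotone operators. We know of no published example showing that a hypothesis of this kind is necessary.

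In this paper we ask how far that remark extends, and prove the following.

- It does not extend to pseudomonotone operators. For one explicit operator, the method fails to converge weakly from every non-solution $x_{-1}=x_0$, for all parameters of [15] with $\beta_n\le1$ (Theorem 3.3). This includes the classical extragradient method.
- For rescaled monotone operators, and for the parameters covered by the proof in [15], every failure is weakly asymptotic to a rotation (Theorem 3.6). When $C=\mathbb H$ and $M$ is Lipschitz, we determine exactly which weak cluster sets occur (Corollary 3.7).
- For the same parameters, the remark does extend to rescaled monotone operators that are strictly pseudomonotone (Corollary 4.1).

Our example is a positive multiple of a skew operator, a class studied in [3]. It uses the classical fact that the Fourier transform of the Cantor measure does not vanish at infinity. The converse compares the iterates with a contraction semigroup, a technique surveyed in [14], and rests on a structure result for weak limit sets (Lemma 3.5). The closest precedents of that result concern linear contractions [11], relatively compact orbits [9] and the weak limit sets studied by Bruck [7]. We have not found the general statement in the literature. It also removes a hypothesis from a theorem of Bruck [6].

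Section 2 collects known facts. The main results are proved in Sect. 3 and applied in Sect. 4. Section 5 gives two examples and an open question.

## 2 Preliminaries

The normal cone of $C$ at $x$ is $N_C(x)$, and the metric projection is $P_C$. For a bounded sequence or curve, $\omega(\cdot)$ denotes its set of weak sequential cluster points at infinity.

**Lemma 2.1** ([13]). *Let $\Sigma\subset\mathbb H$ be nonempty. If $\lim\|x_n-\xi\|$ exists for all $\xi\in\Sigma$ and $\omega(x_n)\subset\Sigma$, then $\{x_n\}$ converges weakly to a point of $\Sigma$.*

**Lemma 2.2** ([5, Chaps. 2, 3]). *Let $A$ be maximal monotone. Then $\overline{D(A)}$ is convex and carries a continuous semigroup $(T_t)$ of nonexpansive maps fixing the zeros of $A$, with the following properties.*

(i) *If $v\in Ay$, then $w(t)=T_ty$ is $\|v\|$-Lipschitz and $\operatorname{dist}(0,Aw(t))\le\|v\|$. Its right derivative exists and lies in $-Aw(t)$ for every $t\ge0$.*

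(ii) *If $t\mapsto T_ty$ is Lipschitz on $[0,\infty)$, then $y\in D(A)$.*

**Lemma 2.3** ([17]). *If $M:C\to\mathbb H$ is monotone and continuous, then $M+N_C$ is maximal monotone with domain $C$.*

## 3 Main results

We study the method of [15, Corollary 4.1] for an $L$-Lipschitz operator $G:\mathbb H\to\mathbb H$.

**Algorithm 1**

**Initialization:** Take $x_{-1},x_0\in\mathbb H$, $\lambda>0$, $0\le\vartheta_n\le\vartheta<1$ and $\beta_n\ge\beta>0$.

**Step 1:** Put $\varrho_n=x_n+\vartheta_n(x_n-x_{n-1})$ and $y_n=P_C(\varrho_n-\lambda G(\varrho_n))$.

**Step 2:** Put $H_n=\{z:\langle\varrho_n-\lambda G(\varrho_n)-y_n,z-y_n\rangle\le0\}$ and $z_n=P_{H_n}(\varrho_n-\lambda G(y_n))$.

**Step 3:** Put $x_{n+1}=(1-\beta_n)\varrho_n+\beta_nz_n$.

In [15] it is assumed that $\lambda<1/L$, that $\{\vartheta_n\}$ is nondecreasing, and that for some $\delta,\sigma>0$

$$\beta_n\le\frac{\delta(1-\vartheta^2)-6\vartheta[\vartheta(1+\vartheta)+\sigma]}{\delta[6\vartheta(1+\vartheta)+6\sigma+\vartheta\delta]}.\tag{1}$$

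Inequalities (15) and (20) of that paper also use $\beta_n\le1$ and $\lambda L\le2/3$. We call parameters *standard* if they satisfy all these conditions. For standard parameters and a solvable pseudomonotone problem, [15, (37)] shows, without using (G3), that

$$\sum_n\|x_{n+1}-x_n\|^2<\infty.\tag{2}$$

Our examples need only

$$\lambda\le4,\qquad\beta_n\le4(1-\vartheta)^2.\tag{P}$$

They have $L>1/3$, so (P) covers all parameters of [15] with $\beta_n\le1$. This is clear for $\vartheta\le1/2$. For $\vartheta\ge1/2$, inequality (1) gives

$$\beta_n\le\frac{1-\vartheta^2}{\vartheta\delta}-\frac{6\vartheta(1+\vartheta)}{\delta^2}\le\frac{(1-\vartheta)^2(1+\vartheta)}{24\vartheta^3}\le\frac{(1-\vartheta)^2}2.$$

To absorb the inertia we use weights of the kind found in [1]. Set

$$d_n=x_n-x_{n-1},\qquad\gamma_n=\sum_{k\ge n}\prod_{j=n}^k\vartheta_j,\qquad u_n=x_n+\gamma_nd_n.$$

Then $1+\gamma_n\le1/(1-\vartheta)$ and $\gamma_n=\vartheta_n(1+\gamma_{n+1})$. Hence

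$$u_{n+1}-u_n=(1+\gamma_{n+1})(x_{n+1}-\varrho_n),\qquad\|u_n-\varrho_n\|\le\gamma_n\|d_n\|.\tag{3}$$

We now define the operator. Let $\varepsilon_1,\varepsilon_2,\dots$ be the coordinates on $\{-1,1\}^{\mathbb N}$ with the uniform product measure. Let $X$ be the corresponding complex $L^2$ space, regarded as a real Hilbert space. Let $P_m$ be the conditional expectation given $\varepsilon_1,\dots,\varepsilon_m$, and let $Q_m=I-P_m$. Put $\tau=\sum_{k\ge1}\tau_k\varepsilon_k$, where

$$\tau_k=3^{-k}\ \ \text{(triadic case)}\qquad\text{or}\qquad\tau_k=2^{-k-1}\ \ \text{(dyadic case)}.$$

The operator $Jx=i\tau x$ is skew-adjoint and injective, and $\|J\|\le1/2$. Write $U_t=e^{-tJ}$. With $r=10^{-4}$, define

$$G(x)=a(x)Jx,\qquad a(x)=\sum_{m\ge0}6^{-m}\Big[r-\frac{\|Q_mx\|}{\|x\|}\Big]_+\quad(x\ne0),\qquad a(0)=r.\tag{4}$$

**Lemma 3.1.** *In both cases the following hold.*

(i) *$0<a\le6r/5$, and $a$ is continuous on $X\setminus\{0\}$. Thus $G$ is rescaled monotone and $\mathrm{VI}(G,X)=\{0\}$.*

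(ii) *The least Lipschitz constant of $G$ satisfies $1/3<L<1$.*

(iii) *For a unit vector $x$, the set $I_m=\{t:\|Q_mU_tx\|\le1/10\}$ has diameter at most $\pi3^m$.*

*Proof.* (i) The series converges uniformly, and $Q_mx\to0$ for each $x$.

(ii) For $\|x\|\ge\|y\|>0$ we have

$$|a(x)-a(y)|\le\frac65\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac65\,\frac{\|x-y\|}{\|y\|}.$$

So $\|a(x)x-a(y)y\|\le\frac65(1+r)\|x-y\|$, and $L<1$.

For the lower bound, compare the constant function $\mathbf 1$ with $y^k=\sqrt{1-r^2}\,\mathbf 1+r\varepsilon_k$. Their distance is at most $r(1+r)$, and $a(y^k)\to0$. Since $\|G(\mathbf 1)\|=\frac65r\|\tau\|$ and $\|\tau\|^2\ge1/12$, we get $L>1/3$.

(iii) By independence,

$$\|P_mU_tP_m\|=\prod_{k>m}|\cos(t\tau_k)|.\tag{5}$$

If $|t|\ge\pi3^m$, then $|t|\tau_{m+1}\ge\pi/4$. The last $k$ with $|t|\tau_k\ge\pi/4$ has $|t|\tau_k\le3\pi/4$. So (5) is at most $1/\sqrt2$. On the other hand, for $s,t\in I_m$,

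$$\|P_mU_{t-s}P_mU_sx\|\ge\|P_mU_tx\|-\|Q_mU_sx\|\ge4/5>1/\sqrt2.\qquad\square$$

The next lemma treats the values of the weight as given numbers.

**Lemma 3.2.** *Assume* (P). *Let $K$ be skew-adjoint with $\|K\|\le1/2$, and let $\alpha_n,\alpha_n'\in[0,5r]$. Consider*

$$x_{-1}=x_0,\quad\varrho_n=x_n+\vartheta_nd_n,\quad y_n=\varrho_n-\alpha_n'K\varrho_n,\quad x_{n+1}=\varrho_n-\beta_n\alpha_nKy_n.\tag{6}$$

*Put $h_n=(1+\gamma_{n+1})\beta_n\alpha_n$ and $t_n=\sum_{k<n}h_k$. Suppose that*

$$\sum_{n<N}h_n\max\{\alpha_n,\alpha_n'\}\le32r.\tag{7}$$

*Then $\varrho_n$ and $y_n$ lie within $\|x_0\|/20$ of $e^{-t_nK}x_0$ for all $n\le N$.*

*If* (7) *holds for every $N$, then $h_n\to0$,* (2) *holds, and $\|x_n-e^{-t_nK}\Pi x_0\|\to0$. Here $\Pi$ is a linear operator, independent of $x_0$, with $\|\Pi-I\|\le1/30$.*

*Proof.* Take $\|x_0\|=1$ and use induction on $N$. We may thus assume $\|K\varrho_n\|,\|Ky_n\|\le1$ for $n<N$. Write $\Theta_{k,n}=\prod_{k<j<n}\vartheta_j$ for $k<n$. Since $d_0=0$ and $d_{n+1}=\vartheta_nd_n-\beta_n\alpha_nKy_n$, condition (P) gives

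$$\gamma_n\|d_n\|\le\gamma_n\sum_{k<n}\Theta_{k,n}\beta_k\alpha_k\le20r\qquad(n\le N).\tag{8}$$

By (3), $u_{n+1}=u_n-h_nKy_n$. Also $\|e^{-hK}-I+hK\|\le h^2/8$. Hence, for $n<N$,

$$\|u_{n+1}-e^{-h_nK}u_n\|\le h_n\gamma_n\|d_n\|+h_n\alpha_n'+h_n^2.\tag{9}$$

Let $b_n=(1+\gamma_{n+1})\beta_n$, so that $h_n=b_n\alpha_n$, $b_n\le4$ and $b_n\gamma_n\le4$. By (7), the last two terms of (9) have sums at most $32r$ and $128r$.

For the first term put $W_{k,n}=b_n\gamma_n\Theta_{k,n}\beta_k$. We have $\sum_{n>k}\Theta_{k,n}=1+\gamma_{k+1}$ and $\sum_{k<n}\Theta_{k,n}\le1/(1-\vartheta)$. Therefore $\sum_nW_{k,n}\le4b_k$ and $\sum_kW_{k,n}\le4b_n$. It follows that

$$\sum_{n<N}h_n\gamma_n\|d_n\|\le\sum_{k<n<N}W_{k,n}\frac{\alpha_k^2+\alpha_n^2}2\le4\sum_{n<N}h_n\alpha_n\le128r.$$

The errors (9) thus sum to at most $288r<1/30$. As $e^{-tK}$ is an isometry, $\|u_N-e^{-t_NK}x_0\|\le288r$. Moreover, $\|\varrho_N-u_N\|\le20r$ by (8), and then $\|y_N-\varrho_N\|\le5r$. Since $313r<1/20$, the induction is complete.

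If (7) always holds, the increments of $e^{t_nK}u_n$ have total length at most $1/30$. Its limit $\Pi x_0$ is linear in $x_0$. Finally, $\sum h_n^2<\infty$ and $\|d_{n+1}\|\le\vartheta\|d_n\|+h_n$. This gives (2) and $x_n-u_n\to0$. □

We can now prove the divergence theorem.

**Theorem 3.3.** *Apply Algorithm 1 to the operator* (4) *with $C=X$, parameters satisfying* (P), *and any $x_{-1}=x_0\ne0$.*

(i) *In both cases, there are $\zeta\ne0$ and $t_n\uparrow\infty$ such that $t_{n+1}-t_n\to0$ and $\|x_n-U_{t_n}\zeta\|\to0$. The same limit holds for $\varrho_n$, $y_n$ and $z_n$.*

(ii) *In the triadic case, none of these four sequences converges weakly. Each has a continuum of weak cluster points that are not solutions.*

*Proof.* (i) Since $G$ is positively homogeneous, we may take $\|x_0\|=1$. Here $H_n=X$, so the algorithm is (6) with $K=J$, $\alpha_n=\lambda a(y_n)$ and $\alpha_n'=\lambda a(\varrho_n)$. These numbers lie in $[0,5r]$.

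We prove (7) by induction, the case $N=0$ being trivial. Suppose that it holds for $N$, and let $n\le N$. If the $m$th term of $a(\varrho_n)$ or $a(y_n)$ is nonzero, Lemma 3.2 gives $\|Q_mU_{t_n}x_0\|\le1/20+2r$. So $t_n\in I_m$, where $I_m$ is taken for $x=x_0$. Thus

$$\max\{\alpha_n,\alpha_n'\}\le4r\sum_{m:\,t_n\in I_m}6^{-m}.\tag{10}$$

Since $h_n\le20r$, Lemma 3.1(iii) shows that the $h_n$ with $t_n\in I_m$ sum to at most $\pi3^m+20r\le4\cdot3^m$. Hence

$$\sum_{n\le N}h_n\max\{\alpha_n,\alpha_n'\}\le16r\sum_{m\ge0}2^{-m}=32r.$$

So (7) holds for all $N$, and Lemma 3.2 applies with $\zeta=\Pi x_0\ne0$.

Suppose that $\{t_n\}$ is bounded. Then $\varrho_n\to p\ne0$ and $y_n\to p-\lambda G(p)$, which is nonzero because $G(p)\perp p$. By Lemma 3.1(i), $h_n\ge\beta\lambda a(y_n)$ stays away from zero, a contradiction. So $t_n\to\infty$. Now (10) gives $\alpha_n,\alpha_n'\to0$, so $\varrho_n$, $y_n$ and $z_n$ all differ from $x_n$ by $o(1)$.

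(ii) By (i), all four sequences have weak cluster set $\omega(U_t\zeta)$. Let $s_j=2\pi3^j$. Since $s_j\tau_k\in2\pi\mathbb Z$ for $k\le j$,

$$P_jU_{s_j}P_j=cP_j,\qquad c=\prod_{k\ge1}\cos(2\pi3^{-k})\ne0.$$

Hence $U_{s_j}\to cI$ in the weak operator topology. It follows that $cU_s\zeta\in\omega(U_t\zeta)$ for all real $s$. These points are nonzero, and they form a nonconstant curve because $J\zeta\ne0$. □

The bifunction $\langle G(x),y-x\rangle$ satisfies (A1), (A2) and (A4) of [15], with $c_1=c_2=L/2$. So (A3) cannot be deleted from [15, Theorem 3.2], and (G3) cannot be deleted from Corollaries 4.1 and 4.2 there.

The dyadic operator can serve as a clock that drives any other rotation.

**Theorem 3.4.** *Let $K$ be a bounded skew-adjoint operator on a Hilbert space $E$. There is a Lipschitz operator $\widetilde G$ on $C=E\times X$, a pointwise positive multiple of a bounded skew-adjoint operator, with the following property. For every $\zeta\in E$ and all parameters satisfying* (P), *some run of Algorithm 1 has weak cluster set $\omega(e^{-tK}\zeta)\times\{0\}$. If $K$ is injective, the only solution is $0$.*

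*Proof.* Rescaling time, assume $\|K\|\le1/2$. Take $a$ and $J$ from the dyadic case. Put $\widetilde G(0,0)=0$, and otherwise

$$\widetilde G(w,x)=\big[\chi a(x)+(1-\chi)r\big](Kw,Jx),\qquad\chi=\frac{\|x\|}{\max\{\|x\|,\|w\|\}}.$$

The bracket is positive and homogeneous of degree zero. It is Lipschitz on the unit sphere, because $\|x\|a(x)$ is Lipschitz. As in Lemma 3.1(ii), $\widetilde G$ is Lipschitz. Its constant exceeds $1/3$, since $\widetilde G(0,x)=(0,G(x))$.

Run the algorithm for $G$ from $x_{-1}=x_0$ with $\|x_0\|=2\|\zeta\|+1$. The resulting numbers $\alpha_n,\alpha_n'$ satisfy (7) for all $N$. Use these numbers in (6) on $E$, starting from $\Pi^{-1}\zeta$, where $\Pi$ is the operator that Lemma 3.2 gives for $K$.

Pair the two runs. By Lemma 3.2, the $E$-components of $\varrho_n$ and $y_n$ are shorter than their $X$-components. So $\chi=1$ at these points, and the pair is a run for $\widetilde G$. Its first component is $e^{-t_nK}\zeta+o(1)$. Its second tends weakly to zero, since (5) now equals $|\sin s/s|$ with $s=2^{-m-1}t$. □

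We turn to the converse. Inequality (11) below is familiar from nonlinear ergodic theory [2, 7, 10]. The additional ingredient is the uniform convergence (13).

**Lemma 3.5.** *Let $A$ be maximal monotone with $0\in A0$. Let $u:[0,\infty)\to\mathbb H$ be continuous. Suppose that for each $\epsilon>0$ there are $s\ge0$ and $y\in\overline{D(A)}$ such that $\|u(t)-T_{t-s}y\|\le\epsilon$ for all $t\ge s$.*

*Then the closed span $\mathbb H_0$ of $\omega(u)$ carries a strongly continuous orthogonal group $(R_t)$, and there is $\zeta\in\mathbb H_0$ with*

$$u(t)-R_t\zeta\rightharpoonup0.$$

*Moreover, $T_h=R_h$ on $\operatorname{conv}(\omega(u)\cup\{0\})$ for all $h\ge0$.*

*Proof.* The hypothesis shows that $\|u(t)\|$ converges and that $\omega(u)\subset\overline{D(A)}$. It also gives $\|u(s+h)-u(t+h)\|\le\|u(s)-u(t)\|+o(1)$ as $s\to\infty$, uniformly in $t\ge s$ and $h\ge0$. Squaring, we find a function $\eta(s)\to0$ such that

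$$\langle u(s+h),u(t+h)\rangle\ge\langle u(s),u(t)\rangle-\eta(s)\qquad(t\ge s,\ h\ge0).\tag{11}$$

*Step 1: limit curves.* By (11), $\kappa(k)=\lim_{s\to\infty}\langle u(s),u(s+k)\rangle$ exists for every real $k$. This function is even and positive definite. For $k\ge0$ we have $\kappa(0)\ge\kappa(k)\ge\langle u(s),u(s+k)\rangle-\eta(s)$. Letting $k\to0$ and then $s\to\infty$ shows that $\kappa$ is continuous at zero.

Call $q:\mathbb R\to\mathbb H$ a *limit curve* if, for some $s_i\to\infty$, we have $u(s_i+k)\rightharpoonup q(k)$ for every $k$. Every sequence $s_i\to\infty$ has a subsequence that defines a limit curve. Indeed, a diagonal argument treats rational $k$, and the remaining values follow from

$$\lim_{s\to\infty}\|u(s+k)-u(s+l)\|^2=2\kappa(0)-2\kappa(k-l).\tag{12}$$

Thus $\omega(u)$ is the set of all values of limit curves.

Let $F$ be a Hilbert space with a total family $\{e(k)\}_{k\in\mathbb R}$ such that $\langle e(k),e(l)\rangle=\kappa(k-l)$. Fix a limit curve $q$. Weak lower semicontinuity of the norm gives

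$$\Big\|\sum_jc_jq(s+k_j)\Big\|\le\Big\|\sum_jc_je(k_j)\Big\|$$

for all finite real combinations. So $V_se(k)=q(s+k)$ defines a linear contraction $V_s:F\to\mathbb H$.

*Step 2: uniform convergence.* Put $g_s=V_s^*u(s)$ and

$$\phi_s(k)=\langle u(s),q(s+k)\rangle=\langle g_s,e(k)\rangle.$$

Taking $t=s_i+s+k$ in (11) and letting $i\to\infty$, we get $\phi_{s+h}(k)\ge\phi_s(k)-\eta(s)$ for all $k$. Hence $\phi_s(k)$ has a limit $\phi(k)$, and $\phi_s(k)\le\phi(k)+\eta(s)$. The bounded family $g_s$ therefore converges weakly to some $g$, with $\phi(k)=\langle g,e(k)\rangle$.

Fix $\epsilon>0$. By Mazur's lemma, some finite convex combination $\sum c_jg_{\sigma_j}$, with all $\eta(\sigma_j)\le\epsilon$, lies within $\epsilon$ of $g$. For $t\ge\max\sigma_j$ and every $k$,

$$\phi_t(k)\ge\sum_jc_j\phi_{\sigma_j}(k)-\epsilon\ge\phi(k)-\epsilon\sqrt{\kappa(0)}-\epsilon.$$

Consequently

$$\sup_k|\phi_t(k)-\phi(k)|\to0.\tag{13}$$

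Choosing $k=l-t$ gives

$$\langle u(t),q(l)\rangle-\phi(l-t)\to0\qquad\text{for each }l.\tag{14}$$

*Step 3: the group.* Let $q'$ be a limit curve defined by a sequence $s_i'$. By (14), $\langle q'(k),q(l)\rangle=\lim_i\phi(l-k-s_i')$, which depends only on $l-k$. So the rule $R_hq(k)=q(k+h)$, applied to all limit curves, preserves inner products. It extends to an orthogonal group on $\mathbb H_0$, which is strongly continuous by (12).

For each limit curve $q$ and its function $\phi$,

$$\langle R_{-t}P_{\mathbb H_0}u(t),q(k)\rangle=\phi_t(k)\to\phi(k).$$

Hence $R_{-t}P_{\mathbb H_0}u(t)$ has a weak limit $\zeta$, and $\langle R_t\zeta,q(l)\rangle=\phi(l-t)$. By (14), $\langle u(t)-R_t\zeta,y\rangle\to0$ for $y\in\mathbb H_0$. The same holds for $y\perp\mathbb H_0$, because $\omega(u)\subset\mathbb H_0$.

*Step 4: identification with the semigroup.* Let $u(s_i)\rightharpoonup p$. By Step 3, $u(s_i+h)\rightharpoonup R_hp$. For $w\in\overline{D(A)}$, the hypothesis gives

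$$\|u(s_i+h)-T_hw\|^2\le\|u(s_i)-w\|^2+o(1).$$

Expand both sides and cancel $\lim\|u\|^2$. Adding $\|R_hp\|^2=\|p\|^2$, we obtain

$$\|R_hp-T_hw\|\le\|p-w\|.$$

This also holds for $p=0$. For a convex combination $w=\sum c_jp_j$ of such points,

$$\|T_hw-R_hw\|^2=\sum_jc_j\big(\|T_hw-R_hp_j\|^2-\|w-p_j\|^2\big)\le0.\qquad\square$$

**Theorem 3.6.** *Let $G$ be $L$-Lipschitz on $\mathbb H$ and rescaled monotone on $C$, with $G=aM$, and let $\xi\in\mathrm{VI}(G,C)$. Consider a run of Algorithm 1 with $\lambda<1/L$ that satisfies* (2), *for example any run with standard parameters. Then at least one of the following holds.*

(a) *$\{x_n\}$ converges weakly to a solution.*

(b) *There are a strongly continuous orthogonal group $(R_t)$ on a closed subspace, a vector $\zeta$ in that subspace, and $t_n\uparrow\infty$ with $t_{n+1}-t_n\to0$, such that $x_n-\xi-R_{t_n}\zeta\rightharpoonup0$. If $C=\mathbb H$ and $M$ is Lipschitz, the generator of $(R_t)$ is bounded.*

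*In either case, $\langle G(p),p-\xi\rangle=0$ for all $p\in\omega(x_n)$.*

*Proof.* Translate so that $\xi=0$. The operator $A=M+N_C$ is maximal monotone, and its zeros are the solutions.

The vector $\varrho_n-\lambda G(y_n)-z_n$ is a nonnegative multiple of $\varrho_n-\lambda G(\varrho_n)-y_n\in N_C(y_n)$. Together with (3), this gives

$$u_{n+1}=u_n-h_nv_n,\qquad v_n=\frac{\varrho_n-z_n}{\lambda a(y_n)}\in Ay_n,\qquad h_n=(1+\gamma_{n+1})\beta_n\lambda a(y_n).$$

Since $y_n=P_{H_n}(\varrho_n-\lambda G(\varrho_n))$, we have $\|z_n-y_n\|\le\lambda L\|\varrho_n-y_n\|$. Therefore

$$\|\varrho_n-y_n\|\le\frac{\|x_{n+1}-\varrho_n\|}{\beta(1-\lambda L)}.$$

By (2) and (3), the numbers $e_n=\|u_n-y_n\|+h_n\|v_n\|$ are square-summable. Put $E_n=\sum_{k\ge n}e_k^2$ and $t_n=\sum_{k<n}h_k$. Let $u$ be the piecewise affine curve with $u(t_n)=u_n$. Then $\|u(t)-y_k\|\le e_k$ on $[t_k,t_{k+1}]$.

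Let $w$ be a $b$-Lipschitz orbit of the semigroup. Monotonicity gives, almost everywhere on $[t_k,t_{k+1}]$,

$$\frac12\frac d{dt}\|u-w\|^2=-\langle v_k+\dot w,y_k-w\rangle-\langle v_k+\dot w,u-y_k\rangle\le(\|v_k\|+b)e_k.\tag{15}$$

Constant orbits show that $\lim\|x_n-\xi'\|$ exists for every solution $\xi'$.

Next suppose that $\|v_n\|\le2\|v_k\|$ for $n\le k<m$. Integrating (15) with $w(t)=T_{t-t_n}y_n$ and $b=\|v_n\|$ gives

$$\|u(t)-T_{t-t_n}y_n\|^2\le e_n^2+6E_n\le7E_n\qquad(t_n\le t\le t_m).\tag{16}$$

*Case 1: $\liminf\|v_n\|=0$.* Fix $\epsilon>0$. For large $m$, let $n\le m$ be the last index with $\|v_n\|\le\epsilon$. This index tends to infinity with $m$. By (16) and Lemma 2.2, $u_m$ lies within $o(1)$ of a point $w_m$ with $\operatorname{dist}(0,Aw_m)\le\epsilon$. So for $p\in\omega(x_n)$ and $v\in Ay$,

$$\langle v,y-p\rangle\ge-\epsilon\big(\|y\|+\sup_m\|u_m\|\big).$$

Letting $\epsilon\to0$ and using maximality gives $0\in Ap$. Lemma 2.1 yields (a).

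*Case 2: $\liminf\|v_n\|>0$.* Then $h_n\to0$. There are arbitrarily large $n$ with $\|v_n\|\le2\inf_{k\ge n}\|v_k\|$, and for these (16) holds for every $m>n$.

If $\{t_n\}$ is bounded, it follows that $\{u_n\}$ is a Cauchy sequence. Its limit $p$ is also the limit of $\varrho_n$ and $y_n$. So $p=P_C(p-\lambda G(p))$, and (a) holds.

If $t_n\to\infty$, Lemma 3.5 applies and gives the first assertion of (b). Suppose also that $C=\mathbb H$ and that $M$ is $L'$-Lipschitz. For $w,w'\in\operatorname{conv}(\omega(u)\cup\{0\})$,

$$\|(R_h-I)(w-w')\|\le\int_0^h\|M(T_sw)-M(T_sw')\|\,ds\le hL'\|w-w'\|.$$

Multiples of such differences are dense in $\mathbb H_0$, so the generator is bounded.

It remains to prove the last assertion. For a solution $p$ it follows from pseudomonotonicity. Otherwise we are in the situation where Lemma 3.5 applies, and $\|T_hp\|=\|R_hp\|$ is constant. Since $p\in C=D(A)$, Lemma 2.2(i) gives $\nu\in N_C(p)$ with $\langle M(p)+\nu,p\rangle=0$. Both $\langle\nu,p\rangle$ and $\langle M(p),p\rangle$ are nonnegative, because $0$ is a solution. So both vanish. □

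Theorems 3.4 and 3.6 together give a classification, in which single points correspond to $K=0$.

**Corollary 3.7.** *Consider all solvable problems with $C=\mathbb H$ in which $G$ is Lipschitz and is a pointwise positive multiple of a Lipschitz monotone operator. Up to translations and isometric embeddings of Hilbert spaces, the weak cluster sets of runs with standard parameters are exactly the sets $\omega(e^{-tK}\zeta)$, with $K$ bounded and skew-adjoint.*

## 4 Applications

### 4.1 Variational inequalities

For rescaled monotone operators, an algebraic condition can take the place of (G3). The weight $a$ need not be bounded away from zero on bounded sets.

**Corollary 4.1.** *Under the assumptions of Theorem 3.6, suppose that every $p\in C$ with $\langle G(p),p-\xi\rangle=0$ is a solution. This holds, in particular, if $G$ is strictly pseudomonotone on $C$. Then $\{\varrho_n\}$, $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge weakly to the same solution.*

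*Proof.* By Theorem 3.6, all weak cluster points are solutions. Its proof shows that the distance from $x_n$ to each solution converges, and that the four sequences differ by $o(1)$. Apply Lemma 2.1. □

### 4.2 Fixed points of contraction semigroups

A maximal monotone operator $A$ is *firmly positive* if it has a zero $\xi$ such that $v\in Ap$ and $\langle v,p-\xi\rangle=0$ imply $0\in Ap$. Bruck [6] proved weak convergence of the semigroup when $A$ is firmly positive and, in addition, odd or weakly closed (see also [14]). Neither addition is needed.

**Corollary 4.2.** *Every orbit of the semigroup generated by a firmly positive maximal monotone operator $A$ converges weakly to a zero of $A$.*

*Proof.* Take $\xi=0$. Let $y\in D(A)$ and $T_{s_i}y\rightharpoonup p$ with $s_i\to\infty$. By Lemma 3.5, $T_hp=R_hp$ is the weak limit of $T_{s_i+h}y$. It is therefore Lipschitz in $h$, and its norm is constant. Lemma 2.2 gives $v\in Ap$ with $\langle v,p\rangle=0$, so $0\in Ap$.

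For $y\in\overline{D(A)}$, approximate $y$ by points of $D(A)$. Nonexpansiveness shows that the weak cluster points still lie in the closed set $A^{-1}0$. The continuous-time form of Lemma 2.1 finishes the proof. □

## 5 Examples

In finite dimension (G3) holds for every continuous operator, so our examples are analytical.

**Example 5.1.** In Theorem 3.4 take $E=\mathbb R^2$, $K(w_1,w_2)=(-w_2,w_1)$ and $\|\zeta\|=1$. The weak cluster set is a unit circle centred at the unique solution. Thus no subsequence converges weakly to a solution.

**Example 5.2.** Take $a$ and $J$ from the triadic case. Let $D$ be bounded and self-adjoint, with $\langle Dx,x\rangle>0$ for $x\ne0$, and put $G_D(x)=a(x)(J+D)x$. This operator is Lipschitz, rescaled monotone and strictly pseudomonotone.

By Lemma 3.1(iii), $G_D(U_{s_j}\mathbf 1)\to0$. However, $U_{s_j}\mathbf 1\rightharpoonup c\mathbf 1$ and $G_D(c\mathbf 1)\ne0$. So $G_D$ violates all three continuity conditions quoted in Sect. 1. Nevertheless, by Corollary 4.1, every run with standard parameters converges weakly to $0$. An arbitrarily small compact perturbation of $J$ therefore restores weak convergence from every starting point.

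Theorem 3.6 uses the monotone factor $M$ to define a common time scale. We do not know whether Corollary 4.1 holds for strictly pseudomonotone operators that are not rescaled monotone.
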